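# The Expressive Power of Non-Recursive Tree Provenance for Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-recursive tree semantics defines the provenance of a Datalog answer as a sum over the derivation trees in which no fact is its own ancestor. It is known to be #P-hard. We ask which polynomials it can define. For Boolean queries over databases that list their universe in a unary relation annotated with 1, we give an exact answer. A family of integer polynomials is the difference of the provenances of two goals if and only if it is generic, belongs to uniform VPSPACE⁰, and meets a divisibility condition imposed by symmetry. It follows that the PSPACE properties of such databases are exactly those of the form "one goal has more non-recursive derivations than another". The programs use non-linear recursion, but no negation, inequality or order. Over a finite commutative semiring, we show that the data complexity lies in the Boolean hierarchy if the semiring is naturally ordered, and is PSPACE-complete for some program otherwise.

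## 1 Introduction

Semiring provenance describes how the answers to a query depend on the data (Green, Karvounarakis, and Tannen 2007). For Datalog, the original definition sums over all derivation trees, and this sum may be infinite. Bourgaux, Bourhis, Peterfreund, and Thomazo (2022) compare it with five alternatives against a list of desirable properties. Just one semantics meets the whole list: the *non-recursive tree semantics* $\mathcal P^{\mathtt{NRT}}$, which discards the trees in which a fact helps to derive itself.

Over absorptive semirings, $\mathcal P^{\mathtt{NRT}}$ agrees with the original semantics and has polynomial-size circuits (Deutch et al. 2014; Fan, Koutris, and Roy 2025). Over the natural numbers it counts simple paths, so it is #P-hard (Bourgaux et al. 2022). Calautti et al. (2023) show that recognizing the leaf sets of non-recursive trees is NP-complete in data complexity. These results concern the cost of the semantics. We ask instead: *what can a Datalog program express under it?*

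The restriction on trees was meant to remove redundant derivations. It also gives a program a memory, because the derivations available at a node depend on the facts above it. We show that this memory is as powerful as symmetry and polynomial space permit. For databases with an explicit universe, we characterize the differences of two provenance polynomials (Theorem 1) and deduce that comparing two derivation counts captures PSPACE (Theorem 2). The all-tree and minimal depth semantics provably lack this power. We also identify the finite commutative semirings over which evaluation is PSPACE-hard, assuming that PSPACE differs from the Boolean hierarchy (Theorem 3).

The closest earlier work is on hypothetical Datalog (Bonner 1989; 1990), whose rules can insert facts during a proof. With negation, it captures PSPACE on unordered databases by inserting a linear order. We borrow the ideas of storing data along a proof branch and of guessing an order, but must obtain both from plain positive rules. The link between forbidden repetitions and PSPACE-hardness is familiar from geography games (Lichtenstein and Sipser 1980). Polynomial-space functions have been captured on ordered structures by a quantitative second-order logic (Arenas, Muñoz, and Riveros 2020). Taking differences of counts follows Fenner, Fortnow, and Kurtz (1994). On ordered universes, we use the arithmetization of quantifiers (Shamir 1992) and the binary encoding of monomials of Koiran and Perifel (2009).

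All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Datalog and Non-Recursive Trees

A *program* is a finite set of constant-free rules with nonempty bodies, in which every head variable occurs in the body. An *annotated database* is a finite set $D$ of facts with a function $\lambda$ into a commutative semiring. We put $\lambda(\alpha)=0$ for $\alpha\notin D$.

In a *derivation tree*, each leaf is a fact of $D$. Each inner node carries a rule instance, stands for its head, and has children indexed by its body atoms. A tree is *non-recursive* if no branch contains a fact twice. Its *weight* is the product of the annotations of its leaves. The semantics $\mathcal P^{\mathtt{NRT}}$ gives a fact the total weight of its non-recursive trees.

For a set $H$ of facts, called a *history*, let $v(\alpha,H)$ be the total weight of the non-recursive trees of $\alpha$ that avoid $H$. The provenance of $\alpha$ is $v(\alpha,\emptyset)$. If $\alpha\in H$, then $\alpha$ is *blocked* and $v(\alpha,H)=0$. Otherwise

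$$v(\alpha,H)=\lambda(\alpha)+\sum_{\beta_1\wedge\dots\wedge\beta_r\to\alpha}\ \prod_{i=1}^r v(\beta_i,H\cup\{\alpha\}),\tag{1}$$

where the sum ranges over rule instances.

We allow repeated rules and repeated body atoms. Repetitions can be removed using fresh copies $P'$ of predicates, defined by $P(\vec z)\to P'(\vec z)$. This changes no value, since a branch that repeats $P'(\vec a)$ also repeats $P(\vec a)$.

### 2.2 Polynomial Queries

Fix a finite input schema $\mathcal S$ of predicates of positive arity. A *database with universe $A$* consists of $\mathcal S$-facts over the finite set $A$, together with the facts $\mathsf{Dom}(a)$ for $a\in A$. **The $\mathsf{Dom}$ facts are annotated with 1.** In a program *over* $\mathcal S$, the input predicates and $\mathsf{Dom}$ do not occur in heads. The other predicates are *intensional*.

Let $X_A$ contain one variable $x_\alpha$ for each $\mathcal S$-fact $\alpha$ over $A$. For a nullary predicate $\mathsf{goal}$, let $P_A(\Sigma,\mathsf{goal})\in\mathbb N[X_A]$ be its provenance when every such $\alpha$ is present and annotated with $x_\alpha$. Substituting $\lambda(\alpha)$ for $x_\alpha$ gives the provenance on any annotated database with universe $A$.

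**Definition 1.** A *polynomial query* $Q$ assigns to each finite set $A$ a polynomial $Q_A\in\mathbb Z[X_A]$, with $Q_\emptyset=0$. It is *definable* if some program $\Sigma$ over $\mathcal S$ satisfies, for all $A$,
$$Q_A=P_A(\Sigma,\mathsf{goal}^+)-P_A(\Sigma,\mathsf{goal}^-).$$

We write $[k]=\{1,\dots,k\}$. An injection $\iota:B\hookrightarrow A$ acts on facts and polynomials by renaming constants.

### 2.3 Polynomial Space

A family $(G_k)_{k\ge1}$ with $G_k\in\mathbb Z[X_{[k]}]$ is in *uniform VPSPACE⁰* if two conditions hold:

- Its degrees and the bit lengths of its coefficients are at most $2^{\mathrm{poly}(k)}$.
- Given $k$ in unary, and a monomial and a position $j$ in binary, the sign and the $j$-th bit of the coefficient are computable in polynomial space.

Equivalently, the family is computed by PSPACE-uniform circuits of polynomial depth with binary gates $+,-,\times$ and the constant 1 (Koiran and Perifel 2009, Proposition 1).

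## 3 Signed Programs

We first allow subtraction inside rules, then show that one final subtraction suffices.

**Definition 2.** In a *signed program*, each rule has a sign $\pm1$, which multiplies its terms in (1). Variables range over the universe, so rules may be unsafe and bodies may be empty. The *value* of the program is $v(\mathsf{goal},\emptyset)$, where the nullary predicate $\mathsf{goal}$ occurs in no body. The program is *proper* if every rule has a variable and every predicate other than $\mathsf{goal}$ has positive arity.

We write signed programs as equations, with one rule for each term of the expanded right-hand side. All atoms of a right-hand side are evaluated under the same history, so this expansion is valid.

**Example 1.** Let $x$ and $y$ be input facts, and consider
$$\mathsf{goal}=(M_0-1)(M_1-1),\qquad M_0=1+C,\qquad M_1=1+C,\qquad C=M_1\,x+M_0\,y.$$
Suppose that a branch reaches $C$ through $M_0$. Below $C$, the fact $M_0$ is blocked and has value 0. The fact $M_1$ has value 1, because its call to $C$ is blocked. So $C$ has value $x$. When reached through $M_1$, it has value $y$. Thus $C$ reads a bit written by its ancestors, and the value of the program is $xy$.

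### 3.1 Eliminating Signs

The usual way to remove signs splits each predicate into a positive and a negative copy. Here this fails, because the two copies would not block each other. We instead route both signs through one shared fact, and recover the sign afterwards from the history.

**Proposition 1.** *The value of every proper signed program is a definable query.*

### 3.2 Eliminating Order

An *ordered program* is a signed program with additional input predicates $\mathsf{First}$, $\mathsf{Last}$ and $\mathsf{Succ}$. We write $\Pi[k]$ for its value on $[k]$ when these predicates describe the standard order, with annotation 1. A program without order can enumerate all repetition-free sequences of constants, store each in the history, and run $\Pi$ on it.

**Proposition 2.** *For every ordered program $\Pi$, there is a proper signed program whose value on each universe $A$ is*
$$\sum_{k\ge1}\ \sum_{\iota:[k]\hookrightarrow A}\iota(\Pi[k]).$$

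### 3.3 Quantifying over Relations

Example 1 extends from one bit to a whole relation. Let $\Pi$ be an ordered program with an additional input predicate $Y$ of arity $r\ge1$. Using the lexicographic order, identify the relations on $[k]$ of arity $r$ with the words in $\{0,1\}^m$, where $m=k^r$. Fix a polynomial $c\in\mathbb Z[u,w]$. For $|y|=m$, let $F(y)$ be $\Pi[k]$ with $Y$ instantiated to $y$. For $|y|<m$, let
$$F(y)=c\bigl(F(y0),F(y1)\bigr).$$

**Proposition 3.** *There is an ordered program without the input predicate $Y$ whose value on each $[k]$ is $F$ of the empty word.*

Taking $c=u+w$ sums over all relations. On truth values, $c=u+w-uw$ quantifies existentially, and $c=1-uw$ evaluates a tree of NAND gates. These three choices give the following.

**Proposition 4.** *For every family $(G_k)$ in uniform VPSPACE⁰, there is an ordered program $\Pi$ with $\Pi[k]=G_k$ for all $k\ge1$.*

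## 4 Definable Queries

### 4.1 Three Properties

**Property 1 (Genericity).** $Q_B=\iota(Q_A)$ for every bijection $\iota:A\to B$.

**Property 2 (Polynomial Space).** The family $(Q_{[k]})_{k\ge1}$ is in uniform VPSPACE⁰.

The third property reflects that a derivation tree is changed by every nontrivial permutation of its constants. Put
$$Q^\circ_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,Q_B .$$
This is the part of $Q_A$ that uses every constant of $A$. For a monomial $\mu$, let $\mathrm{Aut}_A(\mu)$ be the group of permutations of $A$ that fix $\mu$.

**Property 3 (Divisibility).** For all $A$ and $\mu$, the coefficient of $\mu$ in $Q^\circ_A$ is a multiple of $|\mathrm{Aut}_A(\mu)|$.

**Example 2.** Let $R$ be unary, and let $Q_A$ be the sum of $x_{R(a)}x_{R(b)}$ over the two-element subsets $\{a,b\}$ of $A$. This query violates Property 3, while $2Q$ satisfies all three properties.

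### 4.2 Characterization

These properties are the only constraints on definable queries.

**Theorem 1.** *For a polynomial query $Q$, the following are equivalent.*

1. *$Q$ is definable in the sense of Definition 1.*
2. *$Q$ satisfies Genericity, Polynomial Space and Divisibility.*
3. *There is a family $(G_k)$ in uniform VPSPACE⁰ such that, for all $A$,*
$$Q_A=\sum_{k\ge1}\ \sum_{\iota:[k]\hookrightarrow A}\iota(G_k).$$

Each monomial of $G_k$ can be read as a conjunctive query with $k$ variables that must take distinct values. Item 3 then says that one finite program can prescribe the coefficients of infinitely many such queries, subject only to the bounds of Section 2.3.

## 5 Consequences for Bag Semantics

In this section, databases have a nonempty explicit universe and all annotations are $1\in\mathbb N$. We write $\#^+(D)$ and $\#^-(D)$ for the numbers of non-recursive trees of $\mathsf{goal}^+$ and $\mathsf{goal}^-$.

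**Theorem 2.** *An isomorphism-closed class $\mathcal C$ of such databases is in PSPACE if and only if some Datalog program satisfies, for every $D$,*
$$D\in\mathcal C\iff \#^+(D)>\#^-(D).$$

In particular, comparing two multiplicities is PSPACE-complete for some fixed program. Testing them for equality does not capture PSPACE.

**Proposition 5.** *For no program does the condition $\#^+(D)=\#^-(D)$ define the databases with an even universe, or those with an odd universe.*

Theorem 2 also fails for the other tree-based semantics of Bourgaux et al. (2022).

**Proposition 6.** *Some polynomial-time class of graphs cannot be defined by comparing the multiplicities of two goals under the all-tree semantics (over $\mathbb N\cup\{\infty\}$), the minimal depth semantics, or the hereditary minimal depth semantics.*

Our constructions are effective, which has a consequence for static analysis.

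**Proposition 7.** *It is undecidable whether a given program satisfies $\#^+(D)=\#^-(D)$ for every $D$.*

## 6 Finite Semirings and Conclusion

The constructions above rely on cancellation. Over finite semirings, we can say exactly when it is available. A semiring is *naturally ordered* if the relation "$a+c=b$ for some $c$" is antisymmetric. The *Boolean hierarchy* consists of the Boolean combinations of NP languages.

For a fixed program $\Sigma$ and semiring $\mathbb K$, the problem $\mathrm{Eval}(\Sigma,\mathbb K)$ asks whether $\mathcal P^{\mathtt{NRT}}$ assigns a given element to a given fact on a given annotated database. Here the database is arbitrary and need not list its universe.

**Theorem 3.** *Let $\mathbb K$ be a finite commutative semiring.*

1. *If $\mathbb K$ is naturally ordered, then $\mathrm{Eval}(\Sigma,\mathbb K)$ is in the Boolean hierarchy for every $\Sigma$.*
2. *Otherwise, $\mathrm{Eval}(\Sigma,\mathbb K)$ is in PSPACE for every $\Sigma$. It is PSPACE-complete for some $\Sigma$, even when all annotations are 1.*

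Thus forbidding a fact from deriving itself leaves the answers of a program unchanged, yet lets their multiplicities carry any polynomial-space computation.

Two questions remain open. The first is the analogue of Theorem 1 for linear programs, which lack the side branches that we use to read the history. The second is to characterize the provenance of a single goal, without the final subtraction.

# Appendices

All predicates introduced in a construction are fresh.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Let $\Pi$ be a proper signed program, with value function $v_\Pi$. Fix a universe, and let $N$ be the number of intensional facts of $\Pi$ over it.

The new program has a predicate $P^s$ for each intensional predicate $P$ and sign $s$. It keeps $P$ itself when $P\neq\mathsf{goal}$. For each sign $s$ and each pair $(R,P)$ of intensional predicates with $P\ne\mathsf{goal}$, it has a predicate whose facts we write $T^s(R(\vec a),P(\vec b))$ and call *tokens*. Its equations are

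$$T^s(\gamma,\alpha)=1+\alpha,\qquad\qquad \alpha=\sum_{t=\pm}\ \sum_{\gamma}T^{-t}(\gamma,\alpha)\,\alpha^t,$$

$$\alpha^s=\sum\ \ \sum_{\varepsilon s_1\cdots s_r=s}\mu\prod_{i=1}^rT^{s_i}(\alpha,\beta_i).$$

Here $\gamma$ ranges over all $N$ intensional facts. In the last equation, the outer sum ranges over the rule instances of $\Pi$ with head $\alpha$. Such an instance has sign $\varepsilon$, intensional body atoms $\beta_1,\dots,\beta_r$, and product of input atoms $\mu$. The inner sum ranges over signs $s_1,\dots,s_r$.

These equations are the instances of finitely many positive rules. As $\Pi$ is proper, each rule has a variable. Adding $\mathsf{Dom}(z)$ to the body for every variable $z$ yields a Datalog program.

Let $\alpha_0=\mathsf{goal},\alpha_1,\dots,\alpha_j$ be distinct intensional facts. A *lift* of this sequence is a history consisting of a signed copy of $\alpha_0$ and, for each $i\ge1$, a token $T^{\pm}(\alpha_{i-1},\alpha_i)$, the fact $\alpha_i$, and a signed copy of $\alpha_i$. All signs are arbitrary.

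**Claim.** For an intensional fact $\beta\neq\mathsf{goal}$, the value $U^s$ of $T^s(\alpha_j,\beta)$ is the same under all lifts of the sequence, and
$$U^+-U^-=v_\Pi(\beta,\{\alpha_0,\dots,\alpha_j\}).$$

We use downward induction on $j<N$. The token is not blocked, because no token in the lift has first component $\alpha_j$. If $\beta$ is one of the $\alpha_i$, then $\beta$ is blocked and $U^+=U^-=1$, as required.

Otherwise, the right-hand side of the equation for $\beta$ is evaluated under the history $H$ obtained by adding $T^s(\alpha_j,\beta)$ and $\beta$ to the lift. Exactly one token with second component $\beta$ lies in $H$, and it has value 0. Every other such token has value 1, since $\beta$ is blocked. Writing $B^t=v(\beta^t,H)$, we obtain

$$U^s=1+N\,B^s+(N-1)\,B^{-s}.\tag{2}$$

Now $H\cup\{\beta^t\}$ is a lift of $\alpha_0,\dots,\alpha_j,\beta$. By induction, the values $U_i^\pm$ of the tokens in the equation for $\beta^t$ do not depend on the signs in this lift. So $B^t$ depends neither on $s$ nor on the original lift. Expanding products and applying the induction hypothesis gives

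$$B^+-B^-=\sum\varepsilon\,\mu\prod_i(U_i^+-U_i^-)=v_\Pi(\beta,\{\alpha_0,\dots,\alpha_j\}).$$

By (2), $U^+-U^-=B^+-B^-$. This proves the claim.

Finally, $\{\mathsf{goal}^+\}$ and $\{\mathsf{goal}^-\}$ are lifts of the sequence $\mathsf{goal}$. The same expansion gives $v(\mathsf{goal}^+,\emptyset)-v(\mathsf{goal}^-,\emptyset)=v_\Pi(\mathsf{goal},\emptyset)$. ∎

### A.2 Proof of Proposition 2

**Writing a sequence.** The argument $f$ holds the first element. The fact $L(f,a,b)$ records that $b$ follows $a$, and the case $b=a$ marks the end.

$$\begin{aligned}
\mathsf{goal}&=\textstyle\sum_f \mathsf{Go}(f,f),\\
\mathsf{Go}(f,a)&=\textstyle\sum_b\bigl(L(f,a,b)-1\bigr),\\
L(f,a,b)&=1+C(f,a),\\
C(f,a)&=\textstyle\sum_b\bigl(1-L(f,a,b)\bigr)\mathsf{Go}(f,b)+\bigl(1-L(f,a,a)\bigr)\mathsf{Main}(f,a).
\end{aligned}$$

Let $f=a_1,\dots,a_k$ be distinct. Let $H$ consist of $\mathsf{goal}$ and the facts $\mathsf{Go}(f,a_i)$, $L(f,a_i,a_{i+1})$ and $C(f,a_i)$ for $i<k$. Put
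$$H_b=H\cup\{\mathsf{Go}(f,a_k),\,L(f,a_k,b),\,C(f,a_k)\}.$$
None of the three added facts lies in $H$, so the constants $1$ and $-1$ cancel. Hence $v(\mathsf{Go}(f,a_k),H)$ is the sum over $b$ of the right-hand side for $C(f,a_k)$, evaluated under $H_b$.

Under $H_b$, the factor $1-L(f,a_k,b')$ equals 1 if $b'=b$, and 0 otherwise. Also, $\mathsf{Go}(f,b)$ is blocked if $b\in\{a_1,\dots,a_k\}$. Therefore

$$v(\mathsf{Go}(f,a_k),H)=v(\mathsf{Main}(f,a_k),H_{a_k})+\sum_{b\notin\{a_1,\dots,a_k\}}v(\mathsf{Go}(f,b),H_b).$$

Iterating, the value of the program is the sum of $v(\mathsf{Main}(a_1,a_k),H_{a_k})$ over all nonempty repetition-free sequences, each taken once.

**Reading the sequence.** Add the rule $\mathsf{Eq}(z,z)=1$ and the equations

$$\begin{aligned}
\mathsf{Suc}(f,a,b)&=\bigl(1-L(f,a,b)\bigr)L(f,a,a),\\
\mathsf{Le}(f,a,c)&=\mathsf{Eq}(a,c)+\textstyle\sum_b\mathsf{Suc}(f,a,b)\,\mathsf{Le}(f,b,c).
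\end{aligned}$$

Fix a sequence and put $a_{k+1}=a_k$. Consider a history that extends $H_{a_k}$ without further $L$, $\mathsf{Suc}$ or $\mathsf{Eq}$ facts. Every $C(f,a_i)$ is blocked, so $L(f,a_i,b)$ has value 0 if $b=a_{i+1}$, and 1 otherwise. Thus $\mathsf{Suc}(f,a_i,b)$ is the truth value of "$i<k$ and $b=a_{i+1}$".

By downward induction on $i$, $\mathsf{Le}(f,a_i,c)$ is the truth value of $c\in\{a_i,\dots,a_k\}$, provided the history contains no $\mathsf{Le}(f,a_j,c)$ with $j\geq i$.

**Running $\Pi$.** Modify $\Pi$ as follows.

- Add two arguments $f,l$ to each intensional predicate, passed unchanged through all rules. The goal becomes $\mathsf{Main}(f,l)$.
- Replace $\mathsf{First}(z)$, $\mathsf{Last}(z)$ and $\mathsf{Succ}(z,z')$ by $\mathsf{Eq}(z,f)$, $\mathsf{Eq}(z,l)$ and $\mathsf{Suc}(f,z,z')$.
- Multiply each body by $\mathsf{Le}(f,f,z)$ for every original variable $z$ of the rule.

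When these rules are evaluated below $\mathsf{Main}(a_1,a_k)$, the history consists of $H_{a_k}$ and intensional facts of the modified $\Pi$. So the values just computed apply. An instance that sends a variable outside $\{a_1,\dots,a_k\}$ has a zero factor. The remaining instances correspond, through $\iota(i)=a_i$, to the instances of $\Pi$ over $[k]$, and their order atoms have the correct values. Induction along (1) gives $v(\mathsf{Main}(a_1,a_k),H_{a_k})=\iota(\Pi[k])$. The resulting program is proper. ∎

### A.3 Proof of Proposition 3

Identify $[k]^r$ with $\{0,\dots,m-1\}$ lexicographically. Define $\mathsf{Zero}(i)$ and $\mathsf{Max}(i)$ as products of $\mathsf{First}$ atoms and of $\mathsf{Last}$ atoms, respectively. Define $\mathsf{Next}$ by one rule for each position at which a carry can stop:
$$\mathsf{Succ}(a,b)\wedge\bigwedge_t\bigl(\mathsf{Last}(u_t)\wedge\mathsf{First}(w_t)\bigr)\to\mathsf{Next}\bigl((\vec z,a,\vec u),(\vec z,b,\vec w)\bigr).$$
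These predicates take the truth values of $i=0$, $i=m-1$ and $j=i+1$.

Replace every atom $Y(i)$ of $\Pi$ by $M_0(i)$, and add the following equations, with new goal $\mathsf{goal}'$:

$$\begin{aligned}
\mathsf{goal}'&=\textstyle\sum_i\mathsf{Zero}(i)\,W(i),\\
W(i)&=c\bigl(M_0(i)-1,\;M_1(i)-1\bigr),\\
M_b(i)&=1+C(i)\qquad(b=0,1),\\
C(i)&=\textstyle\sum_j\mathsf{Next}(i,j)\,W(j)+\mathsf{Max}(i)\,\mathsf{goal}.
\end{aligned}$$

For $y=y_0\cdots y_{i-1}$, let $H_y$ consist of $\mathsf{goal}'$ and the facts $W(j)$, $M_{y_j}(j)$ and $C(j)$ for $j<i$.

Suppose $|y|=m$, and extend $H_y$ by any intensional facts of $\Pi$. If $y_j=0$, then $M_0(j)$ is blocked. If $y_j=1$, it has value 1, because $C(j)$ is blocked. So $M_0(j)$ always has value $y_j$, and $v(\mathsf{goal},H_y)=F(y)$.

Suppose $|y|=i<m$. The facts $W(i)$, $M_b(i)$ and $C(i)$ are not in $H_y$. In the evaluation of $W(i)$, the argument $M_b(i)-1$ therefore equals $v(W(i+1),H_{yb})$ if $i<m-1$, and $v(\mathsf{goal},H_{yb})$ if $i=m-1$. Downward induction gives $v(W(i),H_y)=F(y)$. The case $i=0$ is the statement. ∎

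### A.4 Proof of Proposition 4

We first assume $k\ge2$.

**Arithmetic.** We build expressions by giving each one fresh predicates, which its subexpressions never call. Sums, differences and products are then immediate. For an expression $e(\vec z,i)$, where $i$ is a tuple, and for $t\in\{1,2\}$, let
$$P(\vec z,i)=e(\vec z,i)\Bigl(\mathsf{Max}(i)+\sum_j\mathsf{Next}(i,j)\,P(\vec z,j)^t\Bigr).$$
Only $j=i+1$ contributes, so no contributing call is blocked. Hence $\sum_i\mathsf{Zero}(i)P(\vec z,i)$ has value $\prod_i e(\vec z,i)^{t^i}$.

In particular, every first-order formula about relations annotated with 0 and 1 has an expression for its truth value. We use $\mathsf{Eq}$ for equality, $1-e$ for negation, multiplication for conjunction, and the case $t=1$ for universal quantifiers.

**Polynomial-space tests.** Let $\chi$ be a PSPACE property of $k$, given in unary, and of a tuple of relations on $[k]$. PSPACE is alternating polynomial time (Chandra, Kozen, and Stockmeyer 1981). After padding, there are thus $d$ and a polynomial-time predicate $\psi$ such that, for all $k\ge2$ and $m=k^d$,
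$$\chi\iff\exists z_0\,\forall z_1\,\exists z_2\cdots\psi,$$
with $m$ alternating Boolean quantifiers. View $z_0,\dots,z_{m-1}$ as a $d$-ary relation $Z$.

A NAND gate acts as $\neg\forall z$, and two consecutive levels act as $\exists z\forall z'$. So $\chi$ is the value of the complete NAND tree of depth $m$ whose leaf $Z$ holds $\psi'$, where $\psi'=\psi$ for even $m$ and $\psi'=\neg\psi$ for odd $m$.

The predicate $\psi'$ is a polynomial-time property of ordered structures. By Fagin's theorem (1974), it is equivalent to $\exists\vec U\,\varphi$ for some relation variables $\vec U$ and first-order sentence $\varphi$. Start from a program for $\varphi$. Apply Proposition 3 with $c=u+w-uw$ to each $U$, then with $c=1-uw$ to $Z$. The result computes the truth value of $\chi$.

**Assembling $G_k$.** Choose $q\ge1$ such that, for $k\ge2$, all exponents and all bit positions of coefficients in $G_k$ are below $2^{k^q}$. For each $R\in\mathcal S$ of arity $r$, take a relation $E_R$ of arity $r+q$. Take also a relation $J$ of arity $q$. We have expressions

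$$\mathrm{mon}(\vec E)=\prod_{R}\prod_{\vec a}\prod_i\bigl(1-E_R(\vec a,i)+E_R(\vec a,i)R(\vec a)\bigr)^{2^i},\qquad \mathrm{pow}(J)=\prod_i\bigl(1+J(i)\bigr)^{2^i}.$$

The first is the monomial whose exponents are written in binary in $\vec E$. The second is $2^j$, where $j$ is written in binary in $J$.

Let $\chi^s(\vec E,J)$ say that the coefficient of $\mathrm{mon}(\vec E)$ in $G_k$ has sign $s$ and that bit $j$ of its absolute value is 1. This is a PSPACE property, and
$$G_k=\sum_{\vec E,J}\bigl(\chi^+(\vec E,J)-\chi^-(\vec E,J)\bigr)\,\mathrm{pow}(J)\,\mathrm{mon}(\vec E).$$
Applying Proposition 3 with $c=u+w$ to each of these relations gives a program $\Pi'$ with $\Pi'[k]=G_k$ for $k\ge2$.

**The case $k=1$.** Write the fixed polynomial $G_1-\Pi'[1]$ as an expression $\Delta(z)$ in the atoms $R(z,\dots,z)$. Add $\sum_z\mathsf{First}(z)\mathsf{Last}(z)\Delta(z)$ to the equation of the goal. This corrects the value for $k=1$ and vanishes for $k\ge2$. ∎

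## B Proof of Theorem 1

**(1) implies (2).** Genericity holds because programs are constant-free.

For Polynomial Space, view (1) as a circuit with a gate for each pair $(\alpha,H)$. Over $[k]$ there are polynomially many facts and rule instances, and the history grows at each call. The circuit therefore has polynomial depth, even with binary gates. Gates have names of polynomial length, from which their inputs are computable in polynomial time. The circuit characterization in Section 2.3 applies.

For Divisibility, let $B\subseteq A$. The trees over $B$ are exactly the trees over $A$ whose constants lie in $B$. By inclusion–exclusion, $Q^\circ_A$ is the difference of the total weights of the non-recursive trees of the two goals whose set of constants is exactly $A$.

Children are indexed by body atoms. A permutation that fixes such a tree therefore fixes the fact at every position, and so fixes all of $A$. Hence, for each goal, $\mathrm{Aut}_A(\mu)$ acts freely on those trees that have weight $\mu$. Its order divides their number.

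**(2) implies (3).** Call a monomial over $[k]$ *canonical* if its exponent vector is lexicographically least in its orbit under permutations of $[k]$. Let $c_\mu$ be the coefficient of $\mu$ in $Q^\circ_{[k]}$, and put
$$G_k=\sum_{\mu\text{ canonical}}\frac{c_\mu}{|\mathrm{Aut}_{[k]}(\mu)|}\,\mu .$$
The coefficients are integers by Divisibility. By Genericity, summing $\iota(G_k)$ over the bijections $\iota:[k]\to B$ gives $Q^\circ_B$. Möbius inversion gives $Q_A=\sum_{B\subseteq A}Q_B^\circ$, which is the required identity.

It remains to bound the space. By Genericity, $Q^\circ_{[k]}$ is a signed sum of $2^k$ renamed members of the family, so it has uniform circuits of polynomial depth. The bits of $c_\mu$ are thus computable in polynomial space. Enumerating permutations decides canonicity and computes $|\mathrm{Aut}_{[k]}(\mu)|$. Long division by this number needs to store only a bit position and a remainder below $k!$.

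**(3) implies (1).** Apply Propositions 4, 2 and 1, in this order. ∎

## C Proofs for Section 5

For $\iota:[k]\hookrightarrow A$, let $\iota^{-1}D$ be the set of $\mathcal S$-facts over $[k]$ whose image lies in $D$. Write $(n)_k=n(n-1)\cdots(n-k+1)$.

**Lemma 1.** *For $k\geq 1$ and each set $E$ of $\mathcal S$-facts over $[k]$, let $g(k,E)$ be an integer with $\mathrm{poly}(k)$ bits that is computable in space $\mathrm{poly}(k)$. Then some program satisfies, for every $D$ with universe $A$,*
$$\#^+(D)-\#^-(D)=\sum_{k\ge1}\ \sum_{\iota:[k]\hookrightarrow A}g(k,\iota^{-1}D).$$

*Proof.* Let $G_k=\sum_E g(k,E)\prod_{\alpha\in E}x_\alpha\prod_{\alpha\notin E}(1-x_\alpha)$. This polynomial is multilinear and takes the value $g(k,E)$ at the indicator vector of $E$. The coefficient of $\prod_{\alpha\in E}x_\alpha$ is $\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}g(k,E')$, which is computable in polynomial space. Apply Theorem 1. ∎

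**Proof of Theorem 2.** Let $\mathcal C$ be in PSPACE. Put $g(k,E)=2^k$ if $E$, with universe $[k]$, lies in $\mathcal C$, and $g(k,E)=-2^k$ otherwise. Apply Lemma 1 to a database $D$ with $n$ elements. The terms with $k=n$ sum to $n!\,2^n$ if $D\in\mathcal C$, and to $-n!\,2^n$ otherwise. The other terms have total absolute value at most $n!\sum_{1\le k<n}2^k<n!\,2^n$. So the sign of $\#^+(D)-\#^-(D)$ decides membership.

Conversely, $\#^+(D)-\#^-(D)$ is the sum of the coefficients of the monomials that use only facts of $D$. By Theorem 1, this is a list of integers of exponential total length, whose bits are computable in polynomial space. Iterated addition and comparison need space logarithmic in that length. Hence the sign is computable in polynomial space. ∎

**Proof of Proposition 5.** Let $\delta(n)$ be $\#^+-\#^-$ on the database with $n$ elements and no $\mathcal S$-facts. By Theorem 1, $\delta(n)=\sum_k g_k\,(n)_k$ for some integers $g_k$. Hence $n-m$ divides $\delta(n)-\delta(m)$. If $\delta(n)=0$ for infinitely many $n$, then each $\delta(m)$ has arbitrarily large divisors, and so is zero. Thus $\delta$ cannot vanish exactly on the even sizes, or exactly on the odd sizes. ∎

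**Proof of Proposition 6.** Let $C^w$ be first-order logic with counting quantifiers and $w$ variables. There is a polynomial-time class of graphs such that, for each $w$, some member and some non-member satisfy the same $C^w$ sentences (Cai, Fürer, and Immerman 1992). Two such graphs have the same size $n$.

The three semantics are the limits of the annotated naive, optimized and seminaive iterations (Bourgaux et al. 2022, Propositions 6, 8 and 10). Fix a program, and let $w$ be twice the maximum of its arities and of the numbers of variables in its rules. We claim that, on $n$-element databases, the statement "$P(\vec z)$ has annotation $c$ at step $i$" is expressible in $C^w$.

This is clear for $i=0$. At each step, only finitely many annotations are possible. The next annotation of a fact is determined by the input, by the current annotations of that fact and of the goal, and by the number of instances of each rule deriving it with each tuple of body annotations. These numbers can be specified in $C^w$ by counting one coordinate at a time. The claim follows by induction.

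The two graphs therefore give each goal the same annotation at every step, and hence in the limit. ∎

**Proof of Proposition 7.** Given a Turing machine, put $g(k,E)=1$ if it halts on empty input within $k$ steps, and $g(k,E)=0$ otherwise. All constructions behind Lemma 1 are effective, given an algorithm for $g$ and a polynomial space bound. The resulting program satisfies $\#^+=\#^-$ on every database exactly when the machine never halts. ∎

## D Proof of Theorem 3

**Lemma 2.** *A finite semiring is naturally ordered if and only if $c\cdot1=(c+1)\cdot1$ for some integer $c\ge1$.*

*Proof.* In a finite partial order, the increasing sequence $(c\cdot 1)_c$ stabilizes. Conversely, assume the equation, so that $cu=(c+1)u$ for all $u$. If $b=a+u$ and $a=b+w$, then $a=a+(u+w)$. Hence $a=a+c(u+w)=a+c(u+w)+u=b$. ∎

### D.1 Naturally Ordered Case

Let $K$ be the carrier of $\mathbb K$, and take $c$ from Lemma 2. Choose $\tau,p\ge1$ with $a^{\tau}=a^{\tau+p}$ for all $a\in K$.

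If a tree has $n_a$ leaves annotated with $a$, its *profile* is $(\min(n_a,\tau),\,n_a\bmod p)_{a\in K}$. The profile determines the weight. The provenance is therefore determined by the constantly many statements

$$\text{"the fact has at least } j \text{ non-recursive trees of profile }\rho\text{"}\qquad(1\le j\le c).$$

We show that each of them is in NP. Fix $\rho$, and call $a\in K$ *frequent* if its first component in $\rho$ is $\tau$.

**Default trees.** Given a history $H$, run the ordinary evaluation from the database facts outside $H$ that have frequent annotations, and never derive a fact of $H$. Keep the starting facts as leaves. For every other derived fact, record one instance that derives it at the earliest round, breaking ties in a fixed way.

Unfolding these instances gives a non-recursive *default tree* for $(\beta,H)$. It exists whenever $\beta$ has some tree that avoids $H$ and has only frequent leaf annotations. Its representation as a directed acyclic graph, and its profile, are computable in polynomial time.

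A *prefix* of a non-recursive tree is a nonempty ancestor-closed set of its labeled nodes. Its *completion* replaces each maximal subtree outside the prefix by the default tree for its root fact and its set of ancestors. If it exists, the completion is non-recursive.

**Small prefixes.** Suppose that there are $j$ distinct non-recursive trees of profile $\rho$. In each, mark the root and $\min(n_a,\tau)$ leaves annotated with $a$, for every $a$. For each pair of trees, also mark in both a common topmost position at which their labels differ.

Fix one of the trees, and let $U_0$ be the ancestor closure of its marks. Unmarked leaves have frequent annotations. So every prefix containing $U_0$ has a completion, and this completion has the right values $\min(n_a,\tau)$. Choose a minimal prefix $U\supseteq U_0$ whose completion has profile $\rho$. One exists, because the whole tree qualifies.

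Call a node of $U\setminus U_0$ a *tip* if it has no child in $U$. Removing a tip changes the residues of the completion by a vector in $(\mathbb Z/p\mathbb Z)^K$. Distinct tips have disjoint subtrees, so these changes add up.

Among any $p^{|K|}$ such vectors, some nonempty subfamily sums to zero, by the pigeonhole principle on partial sums. Removing the corresponding tips would contradict minimality. Hence there are fewer than $p^{|K|}$ tips.

Every node of $U$ lies on a path from the root to a mark or a tip. There are constantly many such paths, and each has polynomial length because the tree is non-recursive.

An NP algorithm now guesses $j$ non-recursive prefixes of polynomial size. It checks that their completions exist and have profile $\rho$, and that any two prefixes have different labels at some common position. It accepts exactly when the statement holds.

### D.2 Other Finite Semirings

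Evaluating (1) depth-first uses polynomial space over every finite semiring.

Suppose that $\mathbb K$ is not naturally ordered. By Lemma 2, the sequence $(n\cdot1)_n$ has least eventual period $p\ge2$. So there is $\tau$ such that, for $n,n'\ge\tau$, we have $n\cdot1=n'\cdot1$ exactly when $n\equiv n'\pmod p$.

Let $\mathcal L$ be a PSPACE-complete language of nonempty binary words. Encode a word $w$ of length $n$ as the database $D_w$ with universe $[n]$ and the facts $\mathsf{Start}(1)$, $\mathsf{End}(n)$, $\mathsf{Edge}(i,i+1)$ for $i<n$, and $\mathsf{One}(i)$ for $w_i=1$.

Put $g(k,E)=1$ if $E$ is exactly the encoding of a word of length $k$ in $\mathcal L$, and $g(k,E)=0$ otherwise. The set $\iota^{-1}D_w$ encodes a word of length $k$ only if $k=n$ and $\iota$ is the identity. Lemma 1 therefore gives a program for which $\#^+(D_w)-\#^-(D_w)$ is 1 if $w\in\mathcal L$, and 0 otherwise.

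Add one rule $\mathsf{goal}^+\to\mathsf{goal}$, then $p-1$ copies of $\mathsf{goal}^-\to\mathsf{goal}$, and $p\tau$ copies of $\mathsf{Start}(z)\to\mathsf{goal}$. The number of non-recursive trees of $\mathsf{goal}$ is
$$\#^+(D_w)+(p-1)\,\#^-(D_w)+p\tau .$$
It is at least $\tau$ and is congruent to $\#^+(D_w)-\#^-(D_w)$ modulo $p$. With all annotations equal to $1\in K$, the provenance of $\mathsf{goal}$ is thus $(p\tau+1)\cdot1$ exactly when $w\in\mathcal L$. ∎
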